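# HOW OFTEN DOES A NET PAY THE LOGARITHM?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A feedforward net of linear threshold units with $n$ inputs, $N$ nodes and $W$ weights can be learned from $m$ examples with expected error $O(\frac{W}{m}\log N)$, and in general the logarithm cannot be removed. We ask at how many sample sizes one and the same distribution can make it necessary. Let $\rho_j$ be the ratio of the expected error to $W/m$ at $m=2^jW$. We give a learning algorithm for which $\sum_{j\le J}\rho_j=O(J+\log N)$ on every distribution labeled by the net, so that on average there is no logarithm. If the net is layered, the excess of $\rho_j$ over $O(\log(n\log 2N))$, summed over *all* $j$, is $O(\log N)$. Conversely, consider one hidden layer of $k\le 2^{n/2-2}$ units, and let $J\ge\log k$. The minimax number of indices $j\le J$ with $\rho_j\ge L$ is $\Theta(J/L)$ for $L$ up to a constant times $\log\min(n,k)$. It is $\Theta(\frac{\log k}{L})$, independent of $J$, for $L$ between constant multiples of $\log n$ and $\log k$. For $L$ above a constant times $\log k$ it is zero.

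## INTRODUCTION

According to a rule of thumb of Widrow [wid87], a net with $W$ weights trained on $m$ examples should have error about $W/m$. Baum and Haussler [bh89] justified the rule for threshold nets up to a logarithmic factor, by bounding the Vapnik-Chervonenkis (VC) dimension by $2W\log(eN)$. They suggested that the logarithm might not matter in practice. Maass [m94] and Sakurai [s93] then found architectures for which the bound has the right order. For these, any algorithm and any large $m$, some distribution forces error $\Omega(\frac Wm\log N)$.

That distribution is chosen after $m$. Someone who is collecting data faces a single distribution and sees the sample size double again and again. At how many of these doublings can the logarithm appear? We call the sample size $2^jW$ the $j$th *scale*, and the ratio of the expected error to $W/m$ at this scale the *overhead* $\rho_j$. We want to count the scales at which the overhead can be forced above a given level $L$.

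The closest earlier work asks whether something happens at infinitely many sample sizes. Antos and Lugosi [al98] showed, for several classes including some neural nets, that one distribution can force error proportional to the number of parameters over $m$ infinitely often. Bousquet, Hanneke, Moran, Shafer and Tolstikhin [bhmst23], building on [bhmvy21], showed that the best numerator in such a statement is, up to constants, a quantity they call the VCL dimension. For threshold nets, the bounds we know of leave this dimension between order $W$ and order $W\log N$. These results do not say how frequent the bad sample sizes are. The standard bound on the sum of the errors up to time $m$ is $O(W\log N\log m)$ [hlw94], which allows the full logarithm at every scale.

We show that a single algorithm satisfies

$$\sum_{j=1}^J\rho_j=O(J+\log N),\qquad \sum_{j=1}^\infty\big(\rho_j-C\log(n\log 2N)\big)_+=O(\log N),$$

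the first bound for every threshold architecture and the second for every layered one, of any depth. The constants are absolute; in particular, they do not depend on the distribution. By the first bound, Widrow's rule suffices at most scales, up to a constant factor. By the second, once $N$ exceeds a fixed power of $n\log 2N$, an overhead of order $\log N$ can occur at only a bounded number of scales on the entire learning curve. For nets with one hidden layer we prove matching lower bounds on the number of bad scales. We also find that their VCL dimension is $\Theta(W\log\min(n,k))$.

Our upper bounds use a method of forecasting the labels of a VC class one at a time. Wu and Szpankowski [ws26], improving on [whgs23], recently showed that on exchangeable sequences this can be done with total logarithmic loss $O(d\log m)$, where $d$ is the VC dimension. We claim no novelty for that fact. Theorem 1 is a version valid for individual sequences, which we prove because our main application is not exchangeable. Voting with numbers of shattered sets, as we do there, is an idea found in [ahhm21]. The first bound above comes from composing forecasts through the net, much as sequential covers are composed in [ggkm21].

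The main new argument is the one for the second bound, in Theorem 3. A forecaster is shown a small preview of the points that will be hard later. All first-layer units read the same $n$ numbers, so the preview is cheap to describe, and it then helps every one of them.

Throughout, we assume that the labels are computed by some net in the architecture. Our algorithms are not efficient, and their hypotheses need not be nets in that architecture. The lower bounds apply to all algorithms.

## DEFINITIONS

We write $\log$ for the logarithm to base 2, $\ln$ for the natural logarithm, and $a_+$ for $\max(a,0)$. For a class $F$ of $\{-1,+1\}$-valued functions, $\Delta_F(m)$ is the largest number of labelings that $F$ realizes on $m$ points. $VCdim(F)$ is the largest $m$ with $\Delta_F(m)=2^m$.

An *architecture* is a directed acyclic graph with $n$ real inputs and $N\ge2$ computation nodes, one of which is the output. Each computation node $v$ has a nonempty class $F_v$ of $\{-1,+1\}$-valued functions of its parents. A *net* is a choice of one function from each $F_v$, and $F$ is the class of functions computed by these nets.

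In a *threshold architecture*, $F_v$ consists of the functions $\mathrm{sgn}(w\cdot z-\theta)$, with $\mathrm{sgn}(0)=+1$. Node $v$ then has $W_v=indegree(v)+1=VCdim(F_v)$ weights, and $W=\sum_vW_v$. We will use the bound $VCdim(F)\le2W\log(eN)$ of [bh89]. We call an architecture *layered* if no node has both an input and a computation node among its parents.

A distribution $D$ on labeled examples is *realizable* if its labels are given by some $f\in F$. For a learning algorithm, possibly randomized, $\epsilon(m)$ is the probability that the hypothesis formed from $m$ independent examples misclassifies a further one.[1] The *overhead* at scale $j\ge0$ is $\rho_j=2^j\epsilon(2^jW)$.

Following [bhmst23], a *$q$-tree of depth $T$* assigns a $q$-tuple of points to each sequence $(y_1,\dots,y_{\ell-1})$ of words in $\{-1,+1\}^q$, for $1\le\ell\le T$. A *leaf* is a sequence $(y_1,\dots,y_T)$. Its points at *level* $\ell$ are those assigned to $(y_1,\dots,y_{\ell-1})$. A class $G$ *shatters* the tree if each leaf has a function in $G$ that labels its level $\ell$ points by $y_\ell$ for every $\ell$. The *$q$-rank* of $G$ is the supremum of the depths of the $q$-trees it shatters. Nonempty classes have rank at least 0, and the empty class has rank $-1$. The *VCL dimension* is the largest $q$ for which some infinite $q$-tree has all its finite truncations shattered.

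## OVERHEAD SUFFICIENT FOR VALID GENERALIZATION

Let $H$ be a class of $\{-1,+1\}$-valued functions, and let $(z_i,c_i)_{i\in I}$ be finitely many labeled points. Call $S\subseteq I$ *free* if $H$ realizes every labeling of these points that agrees with $c$ outside $S$. Let $\phi(c)$ be the number of free sets. If $H$ realizes $c$, then the empty set is free, and we let $p(i,I)$ be the fraction of free sets that contain $i$. Free sets are shattered, so

$$\sum_{i\in I}p(i,I)\le VCdim(H).\tag{1}$$

Given $z_1,\dots,z_t$ and $c_1,\dots,c_{t-1}$, the *forecast* of $H$ gives the label $y$ at $z_t$ a probability proportional to $\phi(c_1,\dots,c_{t-1},y)$. If both values are zero, it gives each label probability $1/2$. The forecast depends on the points only through the set of labelings that $H$ realizes on them.

**Theorem 1:** Suppose $H$ realizes the labels $c_1,\dots,c_m$ on $z_1,\dots,z_m$. Let $Q_t$ be the forecast probability of $c_t$, and let $p_t=p(t,\{1,\dots,t\})$. Then

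$$\prod_{t=1}^mQ_t\ge\exp\Big(-3\sum_{t=1}^mp_t\Big).$$

*Proof:* Let $\phi_t=\phi(c_1,\dots,c_t)$, so that $\phi_0=1\le\phi_m$. Fix $t$. Let $\mathcal A_y$ be the family of subsets of $\{1,\dots,t-1\}$ that are free for $(c_1,\dots,c_{t-1},y)$, and let $a=|\mathcal A_+\cap\mathcal A_-|$. For either $y$, the set $S\cup\{t\}$ is free exactly when $S$ lies in both families. Hence $\phi(c_1,\dots,c_{t-1},y)=|\mathcal A_y|+a$, and $p_t=a/\phi_t\le1/2$.

Every member of $\mathcal A_+\cup\mathcal A_-$ is free for $(c_1,\dots,c_{t-1})$. Thus the two values of $\phi$ add up to $|\mathcal A_+\cup\mathcal A_-|+3a\le\phi_{t-1}+3a$. Also $\phi_{t-1}\ge|\mathcal A_{c_t}|=(1-p_t)\phi_t$. Therefore

$$\frac1{Q_t}\le\frac{\phi_{t-1}}{\phi_t}\Big(1+\frac{3a}{\phi_{t-1}}\Big)\le\frac{\phi_{t-1}}{\phi_t}\cdot\frac{1+2p_t}{1-p_t}\le\frac{\phi_{t-1}}{\phi_t}\,e^{3p_t}.$$

The last step holds because $\ln\frac{1+2p}{1-p}$ vanishes at 0 and has derivative $3/(1+p-2p^2)\le3$ on $[0,1/2]$. Multiplying over $t$ gives the result.

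Theorem 1 of [bh89] states that $\Delta_F(m)\le(Nem/d)^d$, where $d=\sum_vVCdim(F_v)$. We now show that the logarithm of this same quantity bounds the total error up to time $m$.

**Theorem 2:** For any architecture with $1\le d=\sum_vVCdim(F_v)<\infty$, there is a learning algorithm such that for every realizable distribution and every $m\ge d$,

$$\sum_{t=0}^{m-1}\epsilon(t)\le\frac32\,d\log\frac{Nem}{d}.$$

*Proof:* Given points $x_1,x_2,\dots$, generate random values for all computation nodes, taking the points in turn and the nodes in topological order. Node $v$ draws its value from the forecast of $F_v$, applied to the values of its parents so far and to its own earlier values. Let $P_t$ be the probability that the first $t$ values of the output node are the true labels. It depends only on the first $t$ examples.

Fix a net that computes the labels. Then $P_m$ is at least the probability that every node reproduces its values in this net. In this net, the vectors that node $v$ receives are independent and identically distributed. Write $d_v=VCdim(F_v)$. By symmetry and (1), the quantity $p_t$ for node $v$ has expectation at most $\min(1,d_v/t)$. Theorem 1 gives

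$$\mathbf E\ln\frac1{P_m}\le3\sum_vd_v\ln\frac{em}{d_v}\le3d\ln\frac{Nem}d.\tag{2}$$

The second inequality holds because the probability vector $(d_v/d)$ has entropy at most $\ln N$.

After $t$ examples, let $\pi(x)$ be the conditional probability that the process outputs $+1$ at a next point $x$, given that it has reproduced the $t$ labels. The algorithm draws $U$ uniformly from $[0,1]$. Its hypothesis is $-1$ at $x$ exactly when $U<\frac12\log\frac1{\pi(x)}$. If the label of $x$ is $+1$, it errs with probability at most $\frac12\log\frac1\pi$. If the label is $-1$, it errs with probability $(1-\frac12\log\frac1\pi)_+\le\frac12\log\frac1{1-\pi}$, since $\pi(1-\pi)\le1/4$. (This conversion of information into mistakes is standard; compare [hks94].) Hence $\epsilon(t)\le\frac12\mathbf E\log(P_t/P_{t+1})$. Sum over $t$ and apply (2).

Theorem 2 still permits an overhead of $\log N$ once in every $\log N$ scales. The next two theorems rule this out when the number of nodes is large compared with the number of inputs. Put

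$$K=\min(2N,\ n\log2N),\qquad\Lambda=\log K\ge1.$$

We need the following consequence of a theorem of Warren [w68] (see [gj95]). If $P\ge V$, then $P$ real polynomials of degree at most $n$ in $V$ variables take at most $(8enP/V)^V$ sign vectors in $\{-1,0,+1\}^P$.

**Theorem 3:** Let $F$ be a layered threshold architecture and let $q=\lceil100\Lambda\rceil W$. If $F$ shatters a $q$-tree of depth $T$, then $qT\le14W\log N$.

*Proof:* We may assume $T\ge1$. Then $q\le VCdim(F)\le2W\log(eN)$, so $K^{50}\le eN$. It follows that $K=n\log2N$ and $N\ge K^{48}\ge2^{48}$.

We may also assume $T\le\log N$. Indeed, the conclusion gives $T\le0.14\log N$, so applying it to the first $\lfloor\log N\rfloor$ levels of a deeper tree would give a contradiction.

Let $M=\lceil W/K^2\rceil$. Since $K^2\le N\le W\le2N^2$ and $q\le3W\log N$, we have

$$M\le2W/K^2<q,\qquad q/M\le3K^3,\qquad qT+n+1\le N^3.\tag{3}$$

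We will construct a random process that outputs a leaf, and show that it gives each leaf a fairly large probability.

*The order of the positions.* There are $qT$ positions, $q$ at each level. Order the positions of each level uniformly and independently at random, and call the first $M$ of each level *previews*. List all $TM$ previews first, in a fresh uniformly random order. Then list the remaining positions of level 1 in their order, then those of level 2, and so on.

*Types.* The *type* of a list of points is the vector of signs of all minors of the matrix with rows $(x,1)$. For a node that reads inputs, the type determines which labelings of any sublist are realizable. To see this, keep the columns that the node reads, together with the last column. On a finite set the threshold can be moved to make all inequalities strict. So by Gordan's theorem, a labeling is unrealizable exactly when there is a nonzero linear dependence among the rows whose nonzero coefficients have the signs of the labels. Such a dependence of minimal support is carried by a minimally dependent set of rows. These sets, and by Cramer's rule the signs of their dependences, are determined by the signs of the minors.

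Suppose the points at levels $1,\dots,\ell$ are known, and regard the coordinates of the previews at deeper levels as variables. There are at most $nTM$ variables. By (3) there are at most $(qT+n+1)^{n+1}\le N^{6n}$ minors, each of degree at most $n$. The number of possible types of this list is therefore at most

$$(8enN^{6n})^{nTM}\le N^{7n^2TM}\le2^{7K^2M}\le2^{14W}.\tag{4}$$

*The process.* The process has stages $\ell=1,\dots,T$. At the start of stage $\ell$ it has produced words $y_1,\dots,y_{\ell-1}$, so the tree supplies the points at levels $1,\dots,\ell$. It guesses the type of these points together with the deeper previews, uniformly among the possibilities counted in (4).

It then generates values for all nodes at the non-preview positions of level $\ell$, in the listed order, as in the proof of Theorem 2. In stage 1 it first does the same for all $TM$ previews. Every forecast takes account of all positions listed earlier. A node that reads inputs computes its forecast from the currently guessed type. Any other node reads only values that have already been generated. The values of the output node at level $\ell$ form the word $y_\ell$.

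*The probability of a leaf.* Fix a leaf and a net that realizes it. This fixes a point at each position and a value for each node at each position. Let $p_v(i,I)$ be the resulting fractions for node $v$. As long as all guesses and generated values are correct, the process uses exactly the forecasts of Theorem 1. So for a given order, it outputs this leaf with probability at least

$$2^{-14WT}\exp\Big(-3\sum_v\sum_ip_v(i,I_i)\Big),\tag{5}$$

where $I_i$ is the set of positions listed up to and including $i$.

We average over the order. Given the set of the first $t$ previews, the last of them is uniform in that set. By (1), its term has expectation at most $W_v/t$.

Next let $i$ be the $t$th position of level $\ell$, where $t>M$. The set $I_i$ consists of all shallower levels, the deeper previews, and the first $t$ positions of level $\ell$. Given $I_i$, the position $i$ is uniform among those $t$ positions. Its term again has expectation at most $W_v/t$.

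The double sum in (5) thus has expectation at most $W\ln(eTM)+TW\ln(q/M)$. For every order, the probabilities of the $2^{qT}$ leaves add up to 1. Jensen's inequality and (3) now give

$$qT\le14WT+3W\log(eTM)+3WT\log(q/M)\le28\Lambda WT+10W\log N.$$

Since $28\Lambda W\le0.28q$, we conclude that $qT\le14W\log N$.

To turn this into a learning algorithm we use the one-inclusion predictor of Haussler, Littlestone and Warmuth [hlw94], in the following form. Let $\mathcal N$ be a family of finite labeled sets, closed under taking subsets, that does not contain all the labelings of any $q$ points. Then there is a predictor such that, for any $t+1$ examples whose underlying set is in $\mathcal N$, at most $q$ of them are mispredicted from the other $t$.

Applying this predictor to samples that preserve a rank is an idea of [bhmvy21] and [bhmst23]. What we add is an accounting in which the cost is linear in the rank lost, uniformly over distributions.

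**Theorem 4:** Let $F$ have $q$-rank $T<q$. There is a learning algorithm such that for every realizable distribution there is a nonincreasing function $g$, with values in $[0,T]$, for which

$$\epsilon(m)\le\frac{64q}{m}\big(1+g(m/4)-g(m/2)\big)$$

whenever $m$ is a positive multiple of 4.

*Proof:* Let $g(t)$ be the expected rank of the subclass of $F$ consistent with $t$ random examples. Call a labeled set *neutral* for a nonempty class $G\subseteq F$ if the functions in $G$ consistent with it have the same rank as $G$. Subsets of neutral sets are neutral. If all labelings of some $q$ points were neutral, these points would be the root of a shattered tree deeper than the rank of $G$. So the one-inclusion predictor applies to the neutral sets.

Take three disjoint parts $S_0,S_1,S_2$ of the sample, each of size $m/4$. For an integer $1\le R\le q$ we define a procedure $\Pi(S_1,R)$. If $m<8R$, it returns a fixed hypothesis. Otherwise let $b=\lfloor m/8R\rfloor$, and cut $R$ consecutive blocks of $2b$ examples from $S_1$. Let $G_i$ be the subclass consistent with $S_0$ and with all blocks before the $i$th. Draw $t$ uniformly from $\{b,\dots,2b-1\}$, and say that block $i$ *passes* if its first $t$ examples are neutral for $G_i$. For the first block that passes, return the one-inclusion predictor for the neutral sets of $G_i$, trained on these $t$ examples. If no block passes, return nothing and count the error as zero.

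We claim that for each fixed $S_0$, the expected error of $\Pi(S_1,R)$ is at most $32qR/m$. This is trivial if $m<8R$. Otherwise let $\pi_i(s)$ be the probability that $s$ fresh examples are neutral for $G_i$. Condition on $t$ and on the examples before block $i$. Neutrality does not depend on the order of the examples. So the probability that block $i$ passes and its predictor errs on a test example is at most

$$\frac q{t+1}\,\pi_i(t+1)+\big(\pi_i(t)-\pi_i(t+1)\big).$$

Multiply by the indicator that no earlier block passes, take expectations, and sum over $i$. The first terms contribute at most $q/b$, because $\pi_i(t+1)\le\pi_i(t)$ and only one block can be the first to pass. In the second terms we drop the indicator. Since $G_i$ is independent of $t$, each of them averages to at most $1/b$. The total is at most $(q+R)/b\le32qR/m$, as claimed.

For $a=1,2$, let $r_a$ be the rank lost when $S_a$ is added to $S_0$. Then $r_a+1\le q$ and $\mathbf Er_a=g(m/4)-g(m/2)$. The algorithm runs $\Pi(S_1,r_2+1)$ if $r_1\le r_2$, and $\Pi(S_2,r_1+1)$ otherwise. Each block that fails to pass lowers the rank, so the chosen procedure does return a hypothesis. Its error is at most the sum of the errors of the two procedures. Given $S_0$, the number $r_2$ is independent of $S_1$, and $r_1$ is independent of $S_2$. Applying the claim to each procedure completes the proof.

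From Theorems 2, 3 and 4 we obtain our main upper bound.

**Corollary 5:** There is an absolute constant $C$ such that every threshold architecture has a learning algorithm for which, on every realizable distribution,

$$\sum_{j=1}^J\rho_j\le13J+12\log(eN)\quad\text{for all }J,\tag{6}$$

and, if the architecture is layered,

$$\sum_{j=1}^\infty(\rho_j-C\Lambda)_+\le C\log N.\tag{7}$$

*Proof:* Let $m=2^jW$ with $j\ge1$. A first algorithm draws $t$ uniformly from $\{m/2,\dots,m-1\}$ and applies Theorem 2 to the first $t$ examples. Its overheads satisfy $\sum_{j=1}^J\rho'_j\le3J+3\log(eN)$. Trivially $\rho'_0\le1$.

In the layered case, Theorem 3 shows that the $q$-rank $T$ satisfies $qT\le14W\log N$, so $T<q$. Theorem 4 then gives a second algorithm with

$$\rho''_j\le64\,\frac qW\,(1+\delta_j),\qquad \delta_j\ge0,\qquad\sum_j\delta_j\le T.$$

Here $\delta_j=g(2^{j-2}W)-g(2^{j-1}W)$ for $j\ge2$. For $j\le1$ we take $\delta_j=0$, and the bound is trivial. If the architecture is not layered, let the second algorithm be the first.

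To combine them, train both on half of the sample. In the other half, find the first example on which the two hypotheses disagree, and keep the hypothesis that is right there. If there is none, keep either. Let $\alpha$, $\beta$ and $\gamma$ be the probabilities that only the first errs, only the second errs, and both err. The expected error of the choice is at most

$$\gamma+\frac{2\alpha\beta}{\alpha+\beta}+(\alpha+\beta)(1-\alpha-\beta)^{m/2}\le2\min(\gamma+\alpha,\gamma+\beta)+\frac1m,$$

where $0/0$ is read as 0. Hence $\rho_j\le4\min(\rho'_{j-1},\rho''_{j-1})+1$, and both bounds follow.

## OVERHEAD NECESSARY FOR VALID GENERALIZATION

As in [al98] and [bhmst23], we place decreasing masses on the levels of a shattered tree. The location of a deep example can reveal the labels above it, so the masses must fall by a factor comparable to the width of the tree. With one tree of width $LW$, this would leave about $\log(LW)$ scales between successive hard ones. We use many narrow trees instead.

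Consider $B$ *blocks*, each with $T\le\infty$ levels of $q$ *slots*. We say that $F$ *shatters $B$ independent $q$-trees of depth $T$* if, for each assignment $\sigma$ of labels to all the slots, there are a function $f_\sigma\in F$ and a point for each slot, such that:

1. The point of a slot depends only on the labels at shallower levels of its own block.
2. $f_\sigma$ gives each point the label of its slot.
3. There is a fixed point $x_0$ on which all the $f_\sigma$ agree.

**Theorem 6:** Suppose $F$ shatters $B$ independent $q$-trees of depth $T$. Let $m_1\ge\max(4,2Bq)$ and $m_{\ell+1}\ge(q+1)m_\ell$ be integers. There are realizable distributions $D_\sigma$ such that the following hold for any learning algorithm.

(a) For uniformly random $\sigma$ and each $t\le m_\ell$, the average of $\epsilon(t)$ is at least $Bq/(32m_\ell)$.

(b) For some $\sigma$, we have $\epsilon(m_\ell)\ge Bq/(64m_\ell)$ for at least $T/64$ of the levels $\ell$. If $T=\infty$, this holds for a set of levels of upper density at least $1/64$.

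*Proof:* Give each slot at level $\ell$ mass $1/m_\ell$. The total is at most $2Bq/m_1\le1$, and we put the rest on $x_0$. The distribution $D_\sigma$ draws according to these masses and reports the point and its label.

Fix a slot $z$ at level $\ell$. The deeper slots of its block have total mass at most $1/m_\ell$. So $t\le m_\ell$ draws miss them and $z$ with probability at least $(1-2/m_\ell)^{m_\ell}\ge1/16$. For such draws, neither the sample nor the point of $z$ depends on the label of $z$, which is a fair coin. The algorithm therefore errs at $z$ with probability at least $1/32$. Summing over the $Bq$ slots of the level proves (a).

Let $X_\ell(\sigma)$ be the probability of error at a uniformly chosen slot of level $\ell$ after $m_\ell$ examples. Then $\epsilon(m_\ell)\ge X_\ell Bq/m_\ell$. Since $X_\ell\le1$ and $\mathbf EX_\ell\ge1/32$, we have $X_\ell\ge1/64$ with probability at least $1/64$. Averaging over the levels proves (b) for finite $T$. For $T=\infty$, apply the reverse Fatou lemma to these averages.

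We now specialize to fully connected nets with one hidden layer of $k$ threshold units, so that $N=k+1$ and $W=nk+2k+1$. The construction uses the slices of [b88] and [bh89], each formed by two parallel hidden units. It gains a logarithmic factor by storing a permutation, an idea related to the use of one-to-one maps in [m94]. Here a fresh permutation is stored in every digit of the weights.

**Theorem 7:** Let $b\ge1$ be an integer and $r=2^b$, and suppose $2r\le\min(n,k)$. The one hidden layer architecture shatters $B$ independent $q$-trees of infinite depth, where $q=br/2$, $B\le W$ and $Bq\ge Wb/64$.

*Proof:* At each level of a block, the slots are the pairs $(u,a)$ with $u\in\{0,1\}^b$, $1\le a\le b$ and $u_a=0$. There are $br/2$ of them.

We first show that for any bits $\eta(u,a)$ assigned to these pairs, there is a permutation $\pi$ of $\{0,1\}^b$ with $\pi(u)_a=\eta(u,a)$. We use induction on $b$, the case $b=0$ being trivial. Choose permutations $\pi_0$ and $\pi_1$ of $\{0,1\}^{b-1}$ that meet the requirements with $a<b$ for the words ending in 0 and in 1, respectively. Write $\eta'(u')=\eta(u'0,b)$, and set

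$$\pi(u'0)=\big(\pi_0(u'),\ \eta'(u')\big),\qquad\pi(u'1)=\big(\pi_1(u'),\ 1-\eta'(\pi_0^{-1}\pi_1(u'))\big).$$

Each prefix of length $b-1$ occurs twice among the images, with opposite last bits. So $\pi$ is a permutation, and it meets all the requirements.

Write an input as $(\xi,y,\tau)$, where $\xi\in\Re^{n-r-1}$, $y$ has a coordinate $y_i$ for each $i\in\{0,1\}^b$, and $\tau\in\Re$. For $1\le g\le\lfloor k/2r\rfloor$ and $i\in\{0,1\}^b$, define the slice

$$0\le\theta_{g,i}\cdot\xi-y_i<\tau.$$

When $\tau\ge0$, two hidden units with output weights $+1$ and $-1$ contribute 2 on this slice and 0 elsewhere. An output threshold of 1 gives the union of the slices. The origin lies in no slice and serves as $x_0$.

The blocks are the pairs $(g,\alpha)$, where $\alpha$ is a coordinate of $\xi$. Their number $B$ is at most $W$ and at least $\frac k{4r}\cdot\frac n4$. Since $W\le2nk$, we get $Bq\ge Wb/64$.

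Given $\sigma$, let $\pi_{g,\alpha,\ell}$ be a permutation chosen as above from the labels at level $\ell$ of block $(g,\alpha)$, with the bit 1 standing for the label $+1$. Identify $\{0,1\}^b$ with $\{0,\dots,r-1\}$, and let coordinate $\alpha$ of $\theta_{g,i}$ be

$$\theta_{g,i,\alpha}=2g+\sum_{\ell\ge1}\pi_{g,\alpha,\ell}^{-1}(i)\,(2r)^{-\ell}.$$

For slot $(u,a)$ at level $\ell$ of this block, let $\xi$ be the $\alpha$th unit vector and let $\tau=(2r)^{-\ell}$. Put $y_i=0$ if $i_a=0$, and

$$y_i=2g+\sum_{\ell'<\ell}\pi^{-1}_{g,\alpha,\ell'}(i)\,(2r)^{-\ell'}+u\tau\quad\text{if }i_a=1.$$

This point depends only on the shallower levels of the block.

If $g'\ne g$ or $i_a=0$, then $|\theta_{g',i,\alpha}-y_i|>1$, so the point is not in slice $(g',i)$. In the remaining case, $\theta_{g,i,\alpha}-y_i$ equals $(\pi^{-1}_{g,\alpha,\ell}(i)-u)\tau$ plus a remainder in $[0,\tau)$. The point then lies in the slice exactly when $i=\pi_{g,\alpha,\ell}(u)$. Thus the net outputs $+1$ exactly when $\pi_{g,\alpha,\ell}(u)_a=1$, as required.

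We can now answer the question of the title. Let $\nu(L,J)$ be the minimum over learning algorithms, of the maximum over realizable distributions, of the number of $j\in\{1,\dots,J\}$ with $\rho_j\ge L$. We use Sakurai's bound [s93], in the form given in Theorem 6.4 of [ab99]: if $n\ge3$ and $k\le2^{n/2-2}$, the one hidden layer architecture has VC dimension at least $\frac W{32}\log\frac k4$.

**Corollary 8:** There are absolute constants $c,C'>0$ such that for the one hidden layer architecture with $4\le k\le2^{n/2-2}$, and for all $J\ge\log k$,

$$\nu(L,J)=\begin{cases}\Theta(J/L)&\text{if }1\le L\le c\log\min(n,k),\\[2pt] \Theta\big((\log k)/L\big)&\text{if }C'\log n\le L\le c\log k,\\[2pt] 0&\text{if }L\ge C'\log k.\end{cases}$$

One algorithm attains the upper bounds for all $L$ and $J$. Moreover, the VCL dimension of the architecture is $\Theta(W\log\min(n,k))$.

*Proof:* In this range $\Lambda\le2\log\min(n,k)$. Take the algorithm of Corollary 5. The first upper bound follows from (6). If $L\ge2C\Lambda$, each scale with $\rho_j\ge L$ contributes at least $L/2$ to (7), so there are at most $2C(\log N)/L$ such scales. For large $C'$ this gives the other two upper bounds.

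For the first lower bound, take $b=\lceil4096L\rceil$. If $c$ is small, then $2b\le\log\min(n,k)\le J$, so Theorem 7 applies. The sizes $m_\ell=2^{2b\ell}W$ satisfy the hypotheses of Theorem 6, since $r^2\ge2q$ and $B\le W$. Use the first $\lfloor J/2b\rfloor$ levels. On some distribution, at least $\lfloor J/2b\rfloor/64$ scales $j\le J$ have $\rho_j\ge Bq/(64W)\ge L$.

For the second lower bound, take a shattered set of size $V\ge\frac W{32}\log\frac k4$, and reserve one of its points as $x_0$. Let $B=\lceil64LW\rceil$ and $j_0=\lceil\log65L\rceil$. The remaining points supply $B$ independent 1-trees of depth

$$T=\min\big(J-j_0,\ \lfloor(V-1)/B\rfloor\big),$$

which is $\Omega((\log k)/L)$ when $c$ is small. Theorem 6 with $m_\ell=2^{j_0+\ell}W$ gives at least $T/64$ scales $j\le J$ with $\rho_j\ge L$.

Theorem 3 bounds the VCL dimension by $\lceil100\Lambda\rceil W$. In the other direction, the trees of Theorem 7, taken side by side, form an infinite $Bq$-tree. Choose $b=\lfloor\log\min(n,k)\rfloor-1$.

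In the first range of Corollary 8 we may also take $T=\infty$ in Theorem 6. For each algorithm, a single distribution then has $\rho_j\ge L$ on a set of scales of upper density $\Omega(1/L)$.

Finally, we show that Theorem 2 is a fact about nets. It does not follow from the bound of [bh89] on the number of labelings.

**Corollary 9:** For $N=2^q$ with $q\ge1$, there is a class with $\Delta_F(m)\le Nm+1$ for all $m$, with the following property. For any algorithm and any $m=4(q+1)^T$, some realizable distribution has

$$\sum_{t<m}\epsilon(t)\ge\frac{\log N}{64\log(1+\log N)}\,\log\frac m4.$$

*Proof:* Take an infinite $q$-tree of distinct points, and one further point $x_0$. For each infinite path, include the function that labels the points on the path as the path prescribes and is $-1$ elsewhere. Its labeling of $m$ given points is determined by the deepest of them on the path, if any, and the word chosen at that level. So there are at most $Nm+1$ labelings. Now apply Theorem 6(a) with $B=1$ and $m_\ell=4(q+1)^\ell$. For each $\ell\le T$, the times $m_\ell/2\le t<m_\ell$ contribute at least $q/64$ to the average of the sum.

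This class obeys the bound $(Nem/d)^d$ with $d=1$, yet its total error is not $O(\log N+\log m)$.

## CONCLUSION

We have counted the scales at which a single distribution can push the error for a threshold net above $W/m$ by a given factor. For one hidden layer, three quantities govern the answer. The worst overhead at a scale named in advance is of order $\log k$. The worst overhead that can recur forever is of order $\log\min(n,k)$. The worst long-run average overhead is a constant. In this last sense Widrow's rule holds with no logarithm, and the upper bound needs no assumption on the wiring or on the input distribution.

Our constants are crude, apart from the $3/2$ in Theorem 2, and the first two ranges of Corollary 8 are nonempty only for very large nets. We do not know whether (7) holds when nodes may read inputs and hidden units together. Nor do we know whether the $\log\log N$ in $\Lambda$ can be removed from (7); this matters only when $N$ is more than exponential in $n$. It would also be interesting to know whether (6) holds, up to constants, for every window of $J$ consecutive scales, and what remains of these results when the labels are noisy.

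## Footnotes

[1] For general node classes we assume that the forecasts and predictors below are measurable. For threshold architectures this is automatic, since realizability and finite ranks are semialgebraic conditions.
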